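\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}
\title{Estimation of ARMA models with regime changes\\ and arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stable and invertible vector ARMA models whose coefficients are driven by an observed regime process, independent of the noise. The existing theory requires an uncorrelated noise that satisfies mixing and moment conditions. We show that regime changes make these requirements unnecessary. Two rank conditions on the coefficients are necessary and sufficient for identification when the serial dependence of the noise is unrestricted. Suppose that they hold and that the regimes form a Markov chain with positive transition probabilities. Then one estimator has a sub-Gaussian error of order $n^{-1/2}$, uniformly over all noise sequences, random or not, that are non-degenerate on a positive fraction of the sample. We also obtain confidence regions of diameter $O_\PP(n^{-1/2})$ whose coverage is guaranteed for every sample size and every noise. For an ergodic noise with a logarithmic moment, the estimator is asymptotically normal and its covariance matrix is estimated without a bandwidth. A second estimator covers mixing regime processes that are not Markovian.
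\end{abstract}

\section{Introduction}

In an ARMA model with regime changes (ARMARC), the coefficients at time $t$ depend on an observed regime $\Delta_t$. Francq and Gautier (2004a,b) developed least squares theory for these models with independent errors. Boubacar Ma\"inassara and Rabehasaina (2020) replaced independent errors by uncorrelated ones, following the work of Francq and Zako\"ian (1998) on weak ARMA models. They assume that the noise is independent of the regimes, is strongly mixing and has more than four moments, and that the model is stable in $L^8$. They leave the vector case open. For hidden regimes and uncorrelated errors, see Boubacar Ma\"inassara, Bra and Rabehasaina (2026).

The question behind this line of work is how little needs to be assumed about the noise. Uncorrelatedness looks like the end of the road. With constant coefficients it is what defines the parameter, because any ARMA filter applied to the data produces some noise sequence.

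We show that the situation is different when the regime changes. Consider $X_t=a(\Delta_t)X_{t-1}+\eps_t$. If the differences between the $a(s)$ are misspecified, the residual at time $t$ reacts to $\Delta_t$. If all the $a(s)$ are wrong by the same amount $c$, the residual is $\eps_t-cX_{t-1}$, which reacts to $\Delta_{t-1}$ unless $a$ is constant. Only the true parameter gives residuals that do not react to the regimes. This characterization does not involve the law of the noise.

We turn this observation into a theory for vector ARMARC$(p,q)$ models. We determine exactly which parameters can be identified under unrestricted serial dependence. All of them can be estimated at rate $n^{-1/2}$, and the noise need not be uncorrelated, centred, mixing, stationary or integrable. With two regimes or more, the exceptional parameters form a proper algebraic set. For a scalar autoregression, it suffices that one coefficient differs between two regimes. Every coefficient is then estimable, including those that do not switch.

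Several earlier ideas are related to ours. An observed \emph{additive} input can serve as an instrument under correlated errors (Liviatan, 1963). If it is randomized, nearly arbitrary disturbances are allowed (Granichin, 2004; Campi and Weyer, 2010; Simchowitz, Boczar and Recht, 2019). Our model has no such input: the unknown noise is its only excitation. That changes of regime can help identification is known for closed-loop systems (S\"oderstr\"om, Ljung and Gustavsson, 1976) and for structural econometric models (Magnusson and Mavroeidis, 2014). The finite-sample bounds for switched systems of Shi, Mazhar and De Schutter (2022) and R\'acz, Petreczky and Dar\'oczy (2025) assume white noise. Kim and Lavaei (2026) allow sparse adversarial disturbances in a system without switching. We know of no earlier necessary and sufficient condition, or $n^{-1/2}$ rate, for ARMARC models with unrestricted noise.

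Our estimator follows the principle of g-estimation (Robins, 1994), with instruments in a Hilbert space as in Carrasco and Florens (2000). Treating the noise as fixed and the regimes as random is the viewpoint of Bojinov and Shephard (2019). The moving-average step of the proof adapts the subspace argument of blind channel identification (Moulines et al., 1995; Abed-Meraim, Loubaton and Moulines, 1997), where our second rank condition already appears. There all channels are observed at once, whereas we see one regime at each date. The excitation step is in the spirit of Willems et al.\ (2005).

Section 2 defines the model and the estimator. Section 3 contains the main results, and Section 4 treats non-Markovian regimes. Examples are given in Section 5 and proofs in the appendix.

\section{Model and assumptions}

Let $\cS=\{1,\dots,K\}$ and $p+q\ge1$. We consider the model in $\R^d$
\begin{equation}\label{model}
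X_t-\sum_{i=1}^pA_i^0(\Delta_t)X_{t-i}=\eps_t-\sum_{j=1}^qB_j^0(\Delta_t)\eps_{t-j}.
\end{equation}
Throughout the paper,
\[
\nu=d(p+q),\qquad m=dp,\qquad k=4\nu .
\]
The parameter is $\theta=(A_i(s),B_j(s))_{i,j,s}\in\R^{Kd\nu}$. Its true value $\theta_0$ lies in the interior of $\Theta$, the closure of a bounded open set with Lipschitz boundary. We observe $\Delta_0$ and $(X_t,\Delta_t)$ for $1\le t\le n+m$. For any sequence $(y_t)$, $y_{t:u}$ denotes the stack of $y_t,\dots,y_u$. A prime denotes transposition, a star an adjoint, and $L$ the lag operator.

Put
\begin{align*}
Z_t&=(X_t',\dots,X_{t-p+1}',\eps_t',\dots,\eps_{t-q+1}')'\in\R^\nu,\\
\Gamma_s(\theta)&=(A_1(s),\dots,A_p(s),-B_1(s),\dots,-B_q(s)).
\end{align*}
Then \eqref{model} reads $X_t=\Gamma_{\Delta_t}(\theta_0)Z_{t-1}+\eps_t$. Moreover $Z_t=TZ_{t-1}+G_XX_t+G_\eps\eps_t$, where $T$ shifts the lags, and $G_X$, $G_\eps$ insert the new values ($G_X=0$ if $p=0$, and $G_\eps=0$ if $q=0$). With
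\[
G=G_X+G_\eps,\qquad\Psi_s(\theta)=T+G_X\Gamma_s(\theta),\qquad\Phi_s(\theta)=T-G_\eps\Gamma_s(\theta),
\]
we get
\begin{equation}\label{state}
Z_t=\Psi_{\Delta_t}(\theta_0)Z_{t-1}+G\eps_t=\Phi_{\Delta_t}(\theta_0)Z_{t-1}+GX_t .
\end{equation}
Let $\gamma_\Psi(\theta)=\inf_t t^{-1}\E\log\|\Psi_{\Delta_t}(\theta)\cdots\Psi_{\Delta_1}(\theta)\|$ be the top Lyapunov exponent under the stationary law of the regimes, and define $\gamma_\Phi(\theta)$ likewise. Both are upper semicontinuous in $\theta$. We use the following assumptions.

\medskip\noindent{\bf (A1)} Given $(\eps_t)_{t\ge1}$, $Z_0$ and $\Delta_0$, the regimes form a Markov chain whose unknown transition matrix $P$ has positive entries.

\smallskip\noindent{\bf (A2)} $\gamma_\Psi(\theta_0)<0$, and $\gamma_\Phi(\theta)<0$ for all $\theta\in\Theta$.

\smallskip\noindent{\bf (A3)} The unobserved initial state satisfies $|Z_0|\le e^{\sqrt n}$.

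\medskip\noindent
Assumption (A2) expresses stability and invertibility in the almost sure sense. Individual regimes may be explosive or non-invertible, and $X_t$ may have infinite mean even for a bounded noise. We fix $\lambda>0$ such that all the exponents in (A2) are less than $-3\lambda$. In finite-sample statements, the noise, $Z_0$ and $\Delta_0$ are deterministic. If they are random, the statements hold conditionally on them.

Nothing can be learned if the noise and the initial state vanish, so some excitation is needed. Given an integer $\ell$ and $\kappa>0$, put $\bar\ell=\ell+5\nu$, and let $\sigma_t^2$ be the smallest eigenvalue of $\sum_{u=t}^{t+\ell}\eps_{u:u+k}\eps_{u:u+k}'$. Call a date $t\in[1,n-\bar\ell]$ \emph{regular} if
\begin{equation}\label{regular}
\sigma_t\ge\kappa\Big(1+\max_{1\le u\le t+\bar\ell}e^{-\lambda(t-u)^+}|\eps_u|\Big).
\end{equation}
We denote by $\cE_n(\ell,\kappa)$ the set of noise sequences with at least $\kappa n$ regular dates. Nothing is required at the other dates. For limit laws we use the following assumption.

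\medskip\noindent{\bf (A4)} The processes $(\eps_t)_{t\in\mathbb Z}$ and $(\Delta_t)_{t\in\mathbb Z}$ are stationary, ergodic and mutually independent, and $(X_t)$ is the stationary solution of \eqref{model}. Almost surely $\log^+|\eps_t|=o(|t|)$ as $|t|\to\infty$. No vector $a\neq0$ satisfies $a'\eps_{0:k}=0$ a.s.

\medskip\noindent
The growth condition holds if $\E\log^+|\eps_0|<\infty$. Under (A4) there are $\ell$ and $\kappa$ such that, almost surely, the noise belongs to $\cE_n(\ell,\kappa)$ for all large $n$. Indeed, the ergodic theorem applied to $xx'/(1+|x|^2)$ with $x=\eps_{u:u+k}$ gives $\PP(\sigma_1>0)>0$ for some $\ell$. Then \eqref{regular}, with the maximum extended to $u\le0$, has probability greater than $\kappa$ for small $\kappa$, and the ergodic theorem applies again. The classes also contain non-stationary sequences. One may, for instance, multiply such a noise by a positive power of $t$, or add $o(n/\log n)$ outliers of polynomial size.

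We now define the estimator. The residuals are computed from $Z_0(\theta)=0$ by
\begin{equation}\label{resid}
e_t(\theta)=X_t-\Gamma_{\Delta_t}(\theta)Z_{t-1}(\theta),\qquad Z_t(\theta)=\Phi_{\Delta_t}(\theta)Z_{t-1}(\theta)+GX_t .
\end{equation}
Let $r=\lfloor Kd\nu/2\rfloor+2$, and let $H$ be the Sobolev space $H^r(\Theta;\R^\nu)$. It is a Hilbert space that embeds continuously in $C^1(\Theta;\R^\nu)$. With $\psi(x)=x/\sqrt{1+|x|^2}$, set
\begin{equation}\label{F}
S_t=1+\|Z_{t-1}(\cdot)\|_{C^r},\qquad W_t=\frac{Z_{t-1}(\cdot)}{S_t}\in H,\qquad F_t(\theta)=\psi\Big(\frac{e_{t:t+m}(\theta)}{S_t}\Big)\otimes W_t .
\end{equation}
The instrument $W_t$ is a whole function on $\Theta$, and it does not depend on the argument of $F_t$. If $q=0$, it is simply the normalized vector of lagged observations.

We sort the dates $1,\dots,n$ into cells according to $w_t=\Delta_{t-1:t+m}$. For $w=(s,v_0,\dots,v_m)\in\cS^{m+2}$, let $N_w$ be the number of dates with $w_t=w$, and let $M_w(\theta)$ be the mean of $F_t(\theta)$ over these dates (zero if $N_w=0$). Let $\Pi$ be the orthogonal projection that centres an array $M=(M_w)$ in the index $v_0$:
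\[
(\Pi M)_{(s,v_0,\dots,v_m)}=M_{(s,v_0,\dots,v_m)}-\frac1K\sum_{\bar v_0\in\cS}M_{(s,\bar v_0,v_1,\dots,v_m)} .
\]
The estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
\[
Q_n(\theta)=\|\Pi M(\theta)\|=\Big(\sum_w\|(\Pi M(\theta))_w\|^2\Big)^{1/2}.
\]
This criterion measures how much the residuals from $t$ to $t+m$ react to $\Delta_t$. It does not use $P$, $\lambda$, $\ell$ or $\kappa$.

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on $\Theta$, $\theta_0$, $P$, $\lambda$, $\ell$ and $\kappa$, but not on $n$, on the noise sequence or on the initial values.

\section{Case of a Markov regime process}

\subsection{Identifiability}

Write $\Psi_s=\Psi_s(\theta_0)$. For a word $v=(s_1,\dots,s_j)$ of length $|v|=j$, put $\Psi_v=\Psi_{s_j}\cdots\Psi_{s_1}$. Then $\Psi_vG$ is the response of the state to a noise impulse followed by the regimes $v$. Let $\cR$ be the span of the columns of all the matrices $(\Psi_v-\Psi_{\bar v})G$ with $|v|=|\bar v|$. The regimes do not act on the noise block of the state, so $\cR\subset\cX:=\R^{dp}\times\{0\}$. Let $b_s(z)=I_d-\sum_jB_j(s)z^j$, and let $b(z)$ be the $Kd\times d$ matrix obtained by stacking $b_1(z),\dots,b_K(z)$. We write $b^0$ for its value at $\theta_0$. The rank conditions are the following.

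\medskip\noindent{\bf (R1)} $\cR=\cX$.

\smallskip\noindent{\bf (R2)} The matrix $b^0(z)$ has rank $d$ for every $z\in\mathbb C$, and so has its coefficient of $z^q$.

\medskip\noindent
Condition (R1) says that every non-trivial linear combination of $X_t,\dots,X_{t-p+1}$ reacts to the regimes. Condition (R2) says that no filter can be moved between the moving-average parts and the noise. Lemma \ref{rank} expresses both through the ranks of finite matrices. For $K\ge2$ they hold for $d$ uncoupled copies of a suitable scalar model (Section 5.1), so they fail only on a proper algebraic set. No echelon form is imposed.

Both conditions are necessary, for any ergodic regime process.

\begin{theo}[Necessity of the rank conditions]\label{nec}
Assume (A2) and (A4), and suppose that (R1) or (R2) fails. Then for all small $\tau\ne0$ there are a parameter $\theta_\tau\ne\theta_0$ and a non-random filter $U_\tau(z)$, analytic and invertible on the closed unit disc, such that $(X_t)$ is also the stationary solution of the model with parameter $\theta_\tau$, the same regimes, and noise $U_\tau(L)\eps_t$. As $\tau\to0$, $\theta_\tau\to\theta_0$ and $U_\tau\to I_d$ uniformly on the disc.
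\end{theo}

In that case no estimator is consistent near $\theta_0$, even if the noise is known to be Gaussian with an almost constant spectral density.

\subsection{Preliminary results}

The criterion is close to a function that vanishes at $\theta_0$ and, under the rank conditions, grows linearly away from it.

\begin{prop}\label{prelim}
Assume (A1)--(A3). There is a random function $\widetilde Q_n\ge0$ on $\Theta$, with $\widetilde Q_n(\theta_0)=0$, that has the following properties.
\begin{enumerate}
\item For every noise sequence and every $x>0$,
\[
\PP\Big(\sup_{\theta\in\Theta}|Q_n(\theta)-\widetilde Q_n(\theta)|>x/\sqrt n\Big)\le Ce^{-cx^2}.
\]
The constants can be kept if the data are generated with any parameter in $\Theta$ and any transition matrix in a fixed neighbourhood of $P$.
\item If (R1) and (R2) hold and the noise belongs to $\cE_n(\ell,\kappa)$, then
\[
\PP\Big(\widetilde Q_n(\theta)\ge c|\theta-\theta_0|\ \text{ for all }\theta\in\Theta\Big)\ge1-Ce^{-cn}.
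\]
\end{enumerate}
\end{prop}

\subsection{Rate of convergence and asymptotic normality}

The next theorem is the main result of the paper.

\begin{theo}[Root-$n$ estimation under arbitrary noise]\label{main}
Assume (A1)--(A3), (R1) and (R2). For all $\ell$ and $\kappa$ there are $C,c>0$ such that, for all $n\ge1$ and $x>0$,
\[
\sup_{\eps\in\cE_n(\ell,\kappa)}\PP\big(\sqrt n\,|\hat\theta_n-\theta_0|>x\big)\le Ce^{-cx^2}.
\]
\end{theo}

Theorems \ref{nec} and \ref{main} give a dichotomy: a parameter is either unidentified or estimable at the parametric rate. The rate cannot be improved in general, since it is already optimal for a first-order autoregression with stable regimes and iid Gaussian noise.

Under (A4), let $Z^\infty_t(\theta)$ be the stationary solution of the recursion in \eqref{resid}. Define $e^\infty_t$, $S^\infty_t$, $W^\infty_t$ and $F^\infty_t$ from it as in \eqref{resid} and \eqref{F}. Write $\pi_w$ for the stationary probability of a word $w$, and put
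\begin{gather*}
\mu_w(\theta)=\E(F^\infty_t(\theta)\mid w_t=w),\qquad D=(D_w)_w=\Pi\nabla\mu(\theta_0),\\
\Upsilon_t=\pi_{w_t}^{-1}D_{w_t}^*\big(F_t^\infty(\theta_0)-\mu_{w_t}(\theta_0)\big),\qquad J=D^*D,\qquad I=\sum_{|j|\le m}\E(\Upsilon_0\Upsilon_j').
\end{gather*}

\begin{theo}[Asymptotic normality without mixing]\label{clt}
Assume (A1), (A2), (A4), (R1) and (R2). Then $\hat\theta_n\to\theta_0$ a.s., $J$ is positive definite, and
\[
\sqrt n(\hat\theta_n-\theta_0)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\Omega),\qquad\Omega=J^{-1}IJ^{-1}.
\]
If the conditional law of $\eps_t$ given its past has a density a.s., then $\Omega$ is positive definite.
\end{theo}

Long memory and heavy tails in the noise therefore change neither the rate nor the Gaussian form of the limit.

\subsection{Estimating the asymptotic covariance matrix}

The matrix $I$ involves only lags up to $dp$, whatever the dependence of the noise. No spectral estimate is needed. Put $\hat D=\Pi\nabla M(\hat\theta_n)$, $\hat J=\hat D^*\hat D$ and
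\[
\hat\Upsilon_t=\frac n{N_{w_t}}\hat D_{w_t}^*\big(F_t(\hat\theta_n)-M_{w_t}(\hat\theta_n)\big),\qquad\hat I=\frac1n\sum_{\substack{1\le t,u\le n\\|t-u|\le m}}\hat\Upsilon_t\hat\Upsilon_u'.
\]

\begin{theo}\label{cov}
Under (A1), (A2), (A4), (R1) and (R2), $\hat J^{-1}\hat I\hat J^{-1}\to\Omega$ almost surely.
\end{theo}

When $\Omega$ is positive definite, Wald statistics for linear restrictions thus have their usual $\chi^2$ limits.

\subsection{Confidence regions in finite samples}

We invert a maximized randomization test (Berger and Boos, 1994; Dufour, 2006). Fix $\alpha\in(0,1)$. Let $n_{s\bar s}$ be the number of $t\in[1,n]$ with $\Delta_{t-1:t}=(s,\bar s)$, and let $n_s=\sum_{\bar s}n_{s\bar s}$. Let $\mathcal P_n$ be the set of transition matrices $\bar P$ such that
\[
|n_{s\bar s}-n_s\bar P(s,\bar s)|\le\sqrt{2n\log(4K^2/\alpha)}\qquad\text{for all }s,\bar s .
\]
Given $\theta$ and an initial state $z$, exactly one noise sequence reproduces the observations. Keep $\theta$, $z$ and this noise, draw new regimes from $\Delta_0$ with transition matrix $\bar P$, and regenerate the data. Let $p_n(\theta,z,\bar P)$ be the probability that the criterion of the regenerated data at $\theta$ is at least $Q_n(\theta)$. Set
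\[
\mathcal C_n=\big\{\theta\in\Theta:\ p_n(\theta,z,\bar P)>\alpha/2\text{ for some }|z|\le e^{\sqrt n}\text{ and }\bar P\in\mathcal P_n\big\}.
\]

\begin{theo}\label{conf}
Under (A1) and (A3), $\PP(\theta_0\in\mathcal C_n)\ge1-\alpha$ for every $n$ and every noise sequence. If (A2), (R1) and (R2) also hold, then, with constants that also depend on $\alpha$,
\[
\sup_{\eps\in\cE_n(\ell,\kappa)}\PP\Big(\sqrt n\sup_{\theta\in\mathcal C_n}|\theta-\theta_0|>x\Big)\le Ce^{-cx^2},\qquad x>0 .
\]
\end{theo}

The coverage statement does not use the rank conditions, so it also holds at weakly identified and unidentified parameters.

\section{Case of a general mixing regime process}

The Markov property is not the source of identification. To show this, we return to the framework of Boubacar Ma\"inassara and Rabehasaina (2020) and remove their assumptions that the noise is white and mixing. Let $\alpha_\Delta$ denote the strong mixing coefficients of the regimes.

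\medskip\noindent{\bf (B1)} $\sum_j\alpha_\Delta(j)<\infty$, and $\PP(\Delta_0=s\mid\Delta_u,\ u\ne0)>0$ a.s.\ for every $s\in\cS$.

\smallskip\noindent{\bf (B2)} $\E|\eps_0|^4<\infty$, $\gamma_\Psi(\theta)<0$ for all $\theta\in\Theta$, and for some $\varrho<1$
\[
\E\sup_{\theta\in\Theta}\|\Phi_{\Delta_t}(\theta)\cdots\Phi_{\Delta_1}(\theta)\|^8+\E\|\Psi_{\Delta_t}\cdots\Psi_{\Delta_1}\|^8\le C\varrho^t .
\]
The last inequality is the vector form of their condition (A5a). Consider the square-summable arrays
\[
h_t=\big((2K)^{-j}\1_{\{\Delta_{t-j:t}=v\}}\big)_{j\ge0,\,v\in\cS^{j+1}},\qquad f_t(\theta)=\big(2^{-i}e_t(\theta)e_{t-i}(\theta)'\big)_{i\ge0},
\]
where entries involving non-positive dates are set to zero. Let $\bar h$ be the mean of $h_1,\dots,h_n$, and let $\check\theta_n$ minimize over $\Theta$ the norm of
\[
g_n(\theta)=\frac1n\sum_{t=1}^n(h_t-\bar h)\otimes f_t(\theta).
\]

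\begin{theo}\label{general}
Assume (A4), (B1), (B2), (R1) and (R2). Then $\check\theta_n\to\theta_0$ a.s., and $\sqrt n(\check\theta_n-\theta_0)$ converges in distribution to a centred Gaussian vector.
\end{theo}

\section{Examples}

\subsection{Scalar models}

Let $d=1$ and $a^0_s(z)=1-\sum_iA^0_i(s)z^i$. Condition (R2) means that the polynomials $b^0_s$ have no common zero and that one of them has degree $q$. Condition (R1) is void if $p=0$. For $p\ge1$, \emph{it holds if and only if the transfer functions $b^0_s/a^0_s$ are not all equal.}

Indeed, if they are equal, their common impulse response solves the equation of every regime, so $\cR=\{0\}$. Otherwise take words of minimal length with $\Psi_vG\ne\Psi_{\bar v}G$. The two states agree one step earlier, so their difference is a non-zero multiple of $G_X$. Since $\cR$ is invariant under $\Psi_1$, it contains $G_X,\Psi_1G_X,\dots,\Psi_1^{p-1}G_X$, and these vectors span $\cX$.

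For example, the model simulated by Boubacar Ma\"inassara and Rabehasaina (2020) has transfer functions $(1+0.1z)/(1-0.9z)$ and $(1+0.85z)/(1+0.45z)$, and a positive transition matrix. Theorem \ref{main} applies to it.

Least squares has no such robustness. Take $X_t=a(\Delta_t)X_{t-1}+\eps_t$ with $|a(s)|<1$, iid regimes, and a centred MA(1) noise with lag-one autocovariance $c_1\neq0$. The least squares estimator of $a(s)$ converges to $a(s)+c_1/\E X_0^2$.

\subsection{A vector autoregression with one switching equation}

Let $p=1$, $q=0$, $K=2$, and suppose that $A^0_1(2)-A^0_1(1)=xy'\ne0$ for vectors $x$ and $y$. By Lemma \ref{rank}, (R1) holds if and only if the vectors $A_1^0(1)^jx$, $0\le j<d$, span $\R^d$. Thus a single switching coefficient can identify all the equations of the system, with arbitrary serial and cross-sectional dependence in the noise.

\subsection{Invertibility cannot be omitted}

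Label two regimes by $\pm1$. For $0<a<1$ consider
\[
X_t-a\Delta_tX_{t-1}=\eps_t-a^{-1}\Delta_t\eps_{t-1},\qquad\eps_t\text{ iid }\mathcal N(0,a^2).
\]
The model is stable and satisfies (R1) and (R2). Choose signs $\varsigma_t$ with $\varsigma_0=1$ and $\varsigma_t=\Delta_t\varsigma_{t-1}$. Then $(\varsigma_tX_t)$ is obtained from $(\varsigma_t\eps_t)$ by the filter $(1-z/a)/(1-az)$, whose modulus on the unit circle is $1/a$. Given the regimes, $(X_t)$ is therefore iid $\mathcal N(0,1)$ for every $a$, and $a$ is not identified.

\section{Conclusion}

In an ARMARC model, independence between the regimes and the noise can replace whiteness, and conditions (R1) and (R2) describe exactly when it does. For Markov regimes it also replaces the mixing and moment conditions, and it yields valid inference in finite samples. Our results require observed, exogenous regimes with no forbidden transitions. We make no efficiency claim: when the noise is known to be white, least squares uses information that $\hat\theta_n$ ignores. The number of cells is $K^{dp+2}$, and we have not studied the numerical behaviour of the procedures.

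\appendix
\section{Proofs}

\subsection{The rank conditions and proof of Theorem \ref{nec}}

Put $h=(d+1)q$, so that $2h\le k$. Let $\cT(b)$ be the matrix of the map $y_{0:h}\mapsto(b(L)y_u)_{q\le u\le h}$.

\begin{lemma}\label{rank}
(i) Condition (R1) holds if and only if the columns of the matrices $\Psi_vG$, $|v|<\nu$, span $\R^\nu$, and the columns of the matrices $\Psi_1^j(\Psi_s-\Psi_{\bar s})$, $0\le j<m$, $s,\bar s\in\cS$, span $\cX$.

(ii) Condition (R2) holds if and only if $\cT(b^0)$ is injective.
\end{lemma}

\begin{proof}
(i) Assume (R1). The span of the columns of all the $\Psi_vG$ contains $\cX$ and projects onto the noise block, so it is $\R^\nu$. The spans over $|v|\le j$ increase strictly until they stabilize, so $|v|<\nu$ suffices.

Let $\mathcal K\subset\cX$ be the span of the columns of $\Psi_1^j(\Psi_s-\Psi_{\bar s})$ over all $j\ge0$. It is invariant under $\Psi_1$ and contains the range of $\Psi_s-\Psi_1$, so it is invariant under every $\Psi_s$. Changing one letter at a time gives $\cR\subset\mathcal K$, hence $\mathcal K=\cX$. The Cayley--Hamilton theorem on $\cX$ shows that $j<m$ suffices.

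Conversely, if the first family spans $\R^\nu$, then the range of $\Psi_1^j(\Psi_s-\Psi_{\bar s})$ is spanned by the columns of the matrices $\Psi_1^j(\Psi_s-\Psi_{\bar s})\Psi_vG$. These lie in $\cR$.

(ii) The case $q=0$ is trivial. For $q\ge1$, (R2) fails exactly when there are $\zeta\in\mathbb C$ and $x\in\mathbb C^d\setminus\{0\}$ with
\begin{equation}\label{eig}
\zeta^qx=\sum_{j=1}^q\zeta^{q-j}B^0_j(s)x\qquad\text{for all }s .
\end{equation}
In that case $y_u=\zeta^ux$ is in the kernel of $\cT(b^0)$.

Conversely, let $y\ne0$ be in the kernel. Let $\mathbf B$ be the block companion matrix of $b^0_1$, and let $O$ stack the block rows $(B_j^0(s)-B_j^0(1))_{j\le q}$, $s\in\cS$. The vectors $\mathbf y_u=(y_u',\dots,y_{u-q+1}')'$ satisfy $\mathbf y_u=\mathbf B\mathbf y_{u-1}$ and $O\mathbf y_{u-1}=0$ for $q\le u\le h$. Hence $\mathbf y_{q-1}\ne0$, and $O\mathbf B^i\mathbf y_{q-1}=0$ for $i\le dq$, thus for all $i$. The invariant space $\bigcap_i\ker O\mathbf B^i$ is non-zero, so it contains a complex eigenvector $(\zeta^{q-1}x',\dots,x')'$ of $\mathbf B$. This gives \eqref{eig}.
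\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Fix a unit vector $a\in\R^d$. It suffices to construct $\theta_\tau$ and $U_\tau$ for which $(X_t)$ solves the model equation. Indeed $\gamma_\Psi(\theta_\tau)<0$ for small $\tau$ by semicontinuity, so the stationary solution is unique.

\emph{Suppose that (R2) fails,} and take $\zeta$, $x$ as in \eqref{eig}. The state with zero $X$-block and noise block $(\zeta^{q-1}x',\dots,x')'$ is an eigenvector of every $\Phi_s(\theta_0)$, with eigenvalue $\zeta$. So $|\zeta|<1$ by (A2). The series $f(z)=zx/(1-\zeta z)$ is analytic on the closed disc, and $b^0f$ is a polynomial of degree at most $q$ by \eqref{eig}. Taking real or imaginary parts of the coefficients, we obtain a non-zero real series $f$ with these two properties and $f(0)=0$. Keep the autoregressive coefficients, replace $b^0$ by $b^0(I_d+\tau fa')\ne b^0$, and take $U_\tau=(I_d+\tau fa')^{-1}$. The right-hand side of \eqref{model} is unchanged.

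\emph{Suppose that (R1) fails.} Then $\dim\cR^\perp>dq$. So there is $y\in\cR^\perp\setminus\{0\}$ such that the row vectors $g_j=y'\Psi_1^jG$ vanish for $0\le j<q$. We have $g_j=y'\Psi_vG$ for every word of length $j$, so $g_j$ decays exponentially by (A2). Put $\xi_t=\sum_{j\ge1}g_{q-1+j}\eps_{t-j}$. From $Z_t=\sum_{j\ge0}\Psi_{\Delta_t}\cdots\Psi_{\Delta_{t-j+1}}G\eps_{t-j}$ we get
\begin{equation}\label{xi}
y'\Psi_1^{q-i}Z_{t-1}=\sum_{j\ge0}g_{q-i+j}\eps_{t-1-j}=\xi_{t-i},\qquad0\le i\le q .
\end{equation}
If $\xi_t=0$ a.s., then $y'Z_{t-1}=0$. In this case take $\Gamma_s(\theta_\tau)=\Gamma_s(\theta_0)+\tau ay'$ and $U_\tau=I_d$.

Otherwise define $U_\tau$ by $\eps^\tau_t=U_\tau(L)\eps_t=\eps_t+\tau a\xi_t$. By \eqref{xi}, the state built from $X$ and $\eps^\tau$ is $Z_t^\tau=(I_\nu+\tau V)Z_t$ for a fixed matrix $V$. Hence $X_t=\Gamma_{\Delta_t}(\theta_\tau)Z^\tau_{t-1}+\eps^\tau_t$, where
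\[
\Gamma_s(\theta_\tau)=\big(\Gamma_s(\theta_0)-\tau ay'\Psi_1^q\big)(I_\nu+\tau V)^{-1}.
\]
If we had $\theta_\tau=\theta_0$, then $Z^\tau$ and $Z$ would be stationary solutions of the second recursion in \eqref{state}. They would coincide because $\gamma_\Phi(\theta_0)<0$. This would give $\eps^\tau=\eps$, a contradiction.
\end{proof}

\subsection{Three lemmas}

We use two concentration inequalities. First, a martingale $(Y_i)$ in a Hilbert space, started at zero and with increments of norm at most one, satisfies $\PP(\|Y_n\|\ge x\sqrt n)\le2e^{-x^2/2}$ (Pinelis, 1994, Theorem 3.5). Second, for a finite irreducible aperiodic Markov chain, a sum of $n$ values of a bounded function differs from its stationary mean by more than $x\sqrt n$ with probability at most $Ce^{-cx^2}$. The constants are uniform in the initial state and depend on the chain only through a Doeblin minorization (Glynn and Ormoneit, 2002).

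The first lemma explains why no moment is needed.

\begin{lemma}\label{smooth}
Let $v\in\cS^{m+1}$, $x\in\R^{d(m+1)}$ and $z\in C^r(\Theta;\R^\nu)$. Let $e(\theta)$ be the stack of the $m+1$ residuals that \eqref{resid} produces from the observations $x$, the regimes $v$ and the initial state $z(\theta)$. Put $S=1+\|z\|_{C^r}$ and $F(\theta)=\psi(e(\theta)/S)\otimes z/S$. Then $F$ and its derivatives up to order $r$ are bounded by $C$. Moreover $F(\theta)$ and $\nabla F(\theta)$ are $C$-Lipschitz in $z$ for the $C^r$ norm. The constant does not depend on $x$ or $z$.
\end{lemma}

\begin{proof}
We have $e(\theta)=V_1(\theta)x+V_2(\theta)z(\theta)$, where $V_1$, $V_2$ are polynomial matrices and $V_1$ is triangular with unit diagonal. Hence $|x|\le C(|e(\theta)|+S)$ for every $\theta$. It follows that each derivative of $e/S$ of order at most $r$ is bounded at $\theta$ by $C(1+|e(\theta)/S|)$. The derivatives of $\psi$ of order $j$ at a point $y$ are $O((1+|y|)^{-j})$, and $\|z/S\|_H\le C$. The chain rule gives the first claim.

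If $z$ moves at unit speed along a segment, then $e/S$ and $\nabla e/S$ move at speed at most $C(1+|e/S|)$, and $z/S$ at speed at most $C$. The same bounds on $\psi$ give the second claim.
\end{proof}

Let $Y_t(\theta)$ stack $Z_t$, $Z_t(\theta)$ and the derivatives of $Z_t(\theta)$ up to order $r$. Differentiating \eqref{resid} and using \eqref{state} gives $Y_t(\theta)=\Xi_{\Delta_t}(\theta)Y_{t-1}(\theta)+\bar G\eps_t$. Here $\bar G$ is constant, and $\Xi_s(\theta)$ is block triangular with diagonal blocks $\Psi_s$ and copies of $\Phi_s(\theta)$. Put $\Xi_{t,u}=\sup_\theta\|\Xi_{\Delta_{t-1}}(\theta)\cdots\Xi_{\Delta_{u+1}}(\theta)\|$ for $u<t$. Since $Z_t-Z_t(\theta_0)=\Phi_{\Delta_t}(\theta_0)\cdots\Phi_{\Delta_1}(\theta_0)Z_0$, we have
\begin{equation}\label{size}
S_t\le1+\Xi_{t,0}|Z_0|+C\sum_{u=1}^{t-1}\Xi_{t,u}|\eps_u|,\qquad|Z_{t-1}-Z_{t-1}(\theta_0)|\le\Xi_{t,0}|Z_0| .
\end{equation}

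\begin{lemma}\label{products}
Assume (A1) and (A2), and let $\eta\in(0,1)$. There are constants $C_\eta,c_\eta>0$ such that:
\begin{enumerate}
\item with probability at least $1-C_\eta e^{-c_\eta n}$, all but $\eta n$ of the dates $t\le n$ satisfy $\Xi_{t,u}\le C_\eta e^{-2\lambda(t-u)}$ for all $0\le u<t$;
\item $\PP(\Xi_{t,0}>C_\eta e^{-2\lambda t})\le C_\eta e^{-c_\eta t}$ for all $t\ge1$.
\end{enumerate}
The constants remain valid for transition matrices in a neighbourhood of $P$.
\end{lemma}

\begin{proof}
The top exponent of a bounded, stationary, ergodic sequence of block triangular matrices is the largest exponent of its diagonal blocks (Gerencs\'er, Michaletzky and Orlovits, 2008). So the exponent of $\Xi_{\Delta_t}(\theta)$ is less than $-3\lambda$ for every $\theta$. By continuity, each point of $\Theta$ has a neighbourhood $\mathcal O$ and a length $j$ such that $\E\log\sup_{\mathcal O}\|\Xi_{\Delta_j}\cdots\Xi_{\Delta_1}\|<-3\lambda j$. A finite covering and the ergodic theorem give $\limsup_tt^{-1}\log\Xi_{t,0}<-3\lambda$ a.s.

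Let $\Lambda\ge0$ bound all the $\log\|\Xi_s(\theta)\|$, and put $\beta=\lambda/(\Lambda+3\lambda)$. Cut time into blocks of a common length $j$. Call a block bad if the supremum over $\Theta$ of the norm of its product exceeds $e^{-3\lambda j}$. Choose $j$ so that this event has stationary probability less than $\eta\beta/2$; this remains true near $P$. With probability at least $1-Ce^{-cN}$, at most $\eta\beta N$ of the first $N$ blocks are bad.

The product over $i$ consecutive blocks, of which a proportion at most $\beta$ is bad, has norm at most $e^{-2\lambda ji}$. Incomplete blocks cost a constant factor. This proves Point 2.

Call a block exceptional if it ends some run of blocks in which the proportion of bad ones exceeds $\beta$. Selecting such runs greedily from the right, we cover the exceptional blocks by disjoint runs. On the above event there are therefore at most $\eta N$ exceptional blocks among the first $N$. Take $N=\lfloor n/j\rfloor$. The bound of Point 1 holds at $t$ unless the last complete block before $t$ is exceptional.
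\end{proof}

We now quantify how the residuals react to a regime. Fix a date $u$ and a word $v=(v_0,\dots,v_m)$. Run the true model from the state $Z_{u-1}(\theta_0)$ with regimes $v$ and noise $\eps_{u:u+m}$. Let $\tilde e_u^v(\theta)$ be the stack of residuals of the resulting $m+1$ outputs, computed at $\theta$ from the state $Z_{u-1}(\theta)$. It depends only on the noise, the initial values and the regimes before $u$. By linearity,
\begin{gather}
\tilde e_u^v(\theta_0)=\eps_{u:u+m},\qquad|\tilde e^v_u(\theta)|\le C(S_u+|\eps_{u:u+m}|),\label{tilde1}\\
|\tilde e_u^v(\theta)-e_{u:u+m}(\theta)|\le C|Z_{u-1}-Z_{u-1}(\theta_0)|\quad\text{if }v=\Delta_{u:u+m}.\label{tilde2}
\end{gather}
Write $v\sim\bar v$ if the two words differ at most in their first letter. For such a pair put $R_u^{v,\bar v}(\theta)=\tilde e^v_u(\theta)-\tilde e_u^{\bar v}(\theta)$. The noise $\eps_{u:u+m}$ cancels in this difference, because $\eps_u$ enters both runs in the same way and the later recursions are identical. Thus
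\[
R_u^{v,\bar v}(\theta)=V_3(\theta)Z_{u-1}(\theta_0)+V_4(\theta)Z_{u-1}(\theta),
\]
with non-random polynomial matrices $V_3$, $V_4$ that depend on $v,\bar v$. The first identity in \eqref{tilde1} holds for every starting state, so $V_3(\theta_0)+V_4(\theta_0)=0$. Since $H$ embeds in $C^1$, we obtain
\begin{equation}\label{L}
R_u^{v,\bar v}(\theta)=S_u\,\cL_\theta^{v,\bar v}W_u,\qquad\|\cL_\theta^{v,\bar v}\|\le C|\theta-\theta_0|,
\end{equation}
for non-random linear maps $\cL_\theta^{v,\bar v}:H\to\R^{d(m+1)}$. Set
\[
\rho_u(\theta)^2=\sum_{v\sim\bar v}|R_u^{v,\bar v}(\theta)|^2,\qquad\omega_u=\frac{S_u}{(S_u+|\eps_{u:u+m}|)^3}.
\]
The next lemma is the deterministic core of the paper. It uses only the recursions from date $t$ onwards and the fact that the $X$-block of $Z_{t-1}(\theta)$ does not depend on $\theta$. It therefore applies to the stationary residuals as well.

\begin{lemma}\label{core}
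Assume (R1) and (R2). For all $\ell$ and $C_0$ there is $c_0>0$ with the following property. Suppose that
\begin{equation}\label{good}
S_t+\max_{t\le u\le t+\bar\ell}|\eps_u|\le C_0\sigma_t,\qquad|Z_{t-1}-Z_{t-1}(\theta_0)|\le c_0\sigma_t .
\end{equation}
Then for every $\theta\in\Theta$ there are a value of $\Delta_{t:t+\bar\ell}$ and a date $u\in[t,t+\ell+k]$ for which
\[
\omega_u\rho_u(\theta)^2\ge c_0|\theta-\theta_0|^2 .
\]
\end{lemma}

\begin{proof}
In Steps 1--3 we divide all states, noises and residuals by $\sigma_t$. For every choice of regimes they are then bounded by $C$ up to date $t+\bar\ell$, and
\begin{equation}\label{close}
|Z_{u-1}-Z_{u-1}(\theta_0)|+|\eps_u-e_u(\theta_0)|\le Cc_0,\qquad t\le u\le t+\bar\ell .
\end{equation}
In this proof $C$ and $c$ may depend on $C_0$, but not on $c_0\le1$, which is chosen last. Let
\[
E_s=(A_1^0(s)-A_1(s),\dots,A_p^0(s)-A_p(s),0,\dots,0)\in\R^{d\times\nu}.
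\]
Put $\delta_A=\max_s\|E_s\|$, $\delta_B=\max_{j,s}\|B_j(s)-B_j^0(s)\|$ and $\rho=\max_{t\le u\le t+\ell+k}\rho_u(\theta)$.

\emph{Step 1: the state is excited.} We claim that for every unit vector $a$, some choice of regimes and some $u\in[t,t+\ell+k]$ give $|a'Z_{u-1}|\ge c$. The admissible triples $(a,Z_{t-1},\eps_{t:t+\bar\ell})$ lie in a compact set on which $\sigma_t=1$. So it suffices to show that these numbers cannot all vanish.

Say that a row vector $a'$ has property $(P_j)$ if $a'Z_{u-1}=0$ for all choices of regimes and all $t\le u\le t+\ell+\nu+j$. Suppose that $(P_0)$ holds, and take all regimes equal to 1. Let $\sum_i\chi_iz^i$ be the monic characteristic polynomial of $\Psi_1$. By the Cayley--Hamilton theorem,
\[
\sum_{i=0}^\nu\chi_iZ_{u-1+i}=\sum_{i=0}^{\nu-1}G_i\eps_{u+i}
\]
for fixed matrices $G_i$ with $G_{\nu-1}=G$. Hence $\sum_ia'G_i\eps_{u+i}=0$ for $t\le u\le t+\ell$. Since $\sigma_t>0$, this gives $a'G=0$. If $a'$ has $(P_j)$ with $j\ge1$, we may then choose $\Delta_u=s$ and get $a'\Psi_sZ_{u-1}=a'Z_u$. So $a'\Psi_s$ has $(P_{j-1})$ for every $s$. By induction, $(P_{\nu-1})$ implies $a'\Psi_vG=0$ for all $|v|<\nu$, and then $a=0$ by Lemma \ref{rank}. The claim follows. By \eqref{close} it also holds for $Z_{u-1}(\theta_0)$ if $c_0$ is small.

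\emph{Step 2: the autoregressive coefficients.} Let $R^{(0)},\dots,R^{(m)}$ be the blocks of $R_u^{v,\bar v}(\theta)$. Subtracting the recursions of the two runs gives, for $1\le j\le m$,
\[
R^{(j)}-\sum_{i=1}^{\min(j,q)}B_i(v_j)R^{(j-i)}=E_{v_j}\Psi_{v_{j-1}}\cdots\Psi_{v_1}(\Psi_{v_0}-\Psi_{\bar v_0})Z_{u-1}(\theta_0).
\]
If $p\ge1$, Lemma \ref{rank} shows that one of the matrices multiplying $Z_{u-1}(\theta_0)$ has a row of norm at least $c\delta_A$. Applying Step 1 to this row, we find a choice of regimes for which
\begin{equation}\label{dA}
\delta_A\le C\rho .
\end{equation}
We keep this choice. If $p=0$, any choice will do.

\emph{Step 3: the moving-average coefficients.} Let $q\ge1$, and put $y_u=e_u(\theta)$, $x_u=e_u(\theta_0)$ and
\[
\phi_u(s)=\Gamma_s(\theta_0)Z_{u-1}(\theta_0)-\Gamma_s(\theta)Z_{u-1}(\theta).
\]
Then $y_u-x_u=\phi_u(\Delta_u)$ and $R^{(0)}=\phi_u(v_0)-\phi_u(\bar v_0)$. Expanding $\phi_u(s)$ gives, for every $s$,
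\[
b_s(L)y_u-b_s^0(L)x_u=\phi_u(\Delta_u)-\phi_u(s)+E_sZ_{u-1}(\theta_0),\qquad t+q\le u\le t+\ell+k .
\]
By \eqref{dA} the right-hand side is $O(\rho)$. Therefore
\begin{equation}\label{toep}
\cT(b)y_{u:u+h}=\cT(b^0)x_{u:u+h}+O(\rho),\qquad t\le u\le t+\ell+h .
\end{equation}
If $c_0$ is small, \eqref{close} and $\sigma_t=1$ give
\begin{equation}\label{hankel}
\sum_{u=t}^{t+\ell}|a'x_{u:u+k}|^2\ge|a|^2/4\qquad\text{for every vector }a .
\end{equation}

We prove that $\delta_B\le C\rho$. Since $\Theta$ is bounded, we may assume that $\rho$ is small. By \eqref{hankel} and Lemma \ref{rank}, the matrix with columns $\cT(b^0)x_{u:u+h}$, $t\le u\le t+\ell$, has $d(h+1)$ singular values at least $c$. By \eqref{toep}, the same holds for the matrix with columns $\cT(b)y_{u:u+h}$. As the $y_u$ are bounded, $\cT(b)$ has a left inverse of norm at most $C$. Hence
\[
y_{u:u+h}=Vx_{u:u+h}+O(\rho),\qquad t\le u\le t+\ell+h,
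\]
for a matrix $V$ with $d\times d$ blocks $V_{ij}$, $0\le i,j\le h$. The last block row at $u$ and the first block row at $u+h$ both express $y_{u+h}$. Thus
\[
\sum_{j=0}^hV_{hj}x_{u+j}-\sum_{j=0}^hV_{0j}x_{u+h+j}=O(\rho),\qquad t\le u\le t+\ell .
\]
By \eqref{hankel}, $V_{0j}=O(\rho)$ for $j\ge1$. So $y_u=V_{00}x_u+O(\rho)$ for $t\le u\le t+\ell+h$. Substituting in \eqref{toep} gives $(b(L)V_{00}-b^0(L))x_{u+q}=O(\rho)$ for $t\le u\le t+\ell$. By \eqref{hankel} again, all coefficients of $bV_{00}-b^0$ are $O(\rho)$. The constant coefficient gives $V_{00}=I_d+O(\rho)$, and the others then give $\delta_B\le C\rho$.

\emph{Step 4: conclusion.} Let $\theta\ne\theta_0$, and return to the original units. Steps 2 and 3 provide a date $u$ with $\rho_u(\theta)\ge c|\theta-\theta_0|\sigma_t$. By \eqref{L}, $\rho_u(\theta)\le C|\theta-\theta_0|S_u$, so $S_u\ge c\sigma_t$. Since $u+m\le t+\bar\ell$, we also have $S_u+|\eps_{u:u+m}|\le C\sigma_t$. Hence $\omega_u\ge c\sigma_t^{-2}$, and the lemma follows.
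\end{proof}

\subsection{Proofs of Proposition \ref{prelim} and Theorems \ref{main} and \ref{conf}}

\begin{proof}[Proof of Proposition \ref{prelim}]
Let $\cF_t=\sigma(\Delta_0,\dots,\Delta_t)$. The functions $\widetilde F_t^v(\theta)=\psi(\tilde e_t^v(\theta)/S_t)\otimes W_t$ are $\cF_{t-1}$-measurable. For $w=(s,v)$ put
\[
\widetilde M_w(\theta)=\frac1{n\pi_s}\sum_{t=1}^n\1_{\{\Delta_{t-1}=s\}}\widetilde F_t^v(\theta),\qquad\widetilde Q_n(\theta)=\|\Pi\widetilde M(\theta)\| .
\]
By \eqref{tilde1}, $\widetilde M_{(s,v)}(\theta_0)$ does not depend on $v$. So $\widetilde Q_n(\theta_0)=0$.

\emph{Point 1.} Both criteria are bounded, so it suffices to consider $1\le x\le C\sqrt n$. Fix $w=(s,v)$. We pass from $M_w$ to $\widetilde M_w$ in three steps. Each costs at most $Cx/\sqrt n$, uniformly in $\theta$, outside an event of probability at most $Ce^{-cx^2}$.

First, we replace the denominator $N_w$ by $n\pi_w$. This costs $\|M_w\|\,|1-N_w/(n\pi_w)|$, which is controlled by the Markov chain inequality.

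Second, we replace $F_t$ by $\widetilde F_t^v$ on $\{w_t=w\}$. The map $\psi$ is bounded and Lipschitz, and $S_t\ge1$. By \eqref{tilde2}, \eqref{size} and (A3), the cost is at most $Cn^{-1}\sum_t\min(1,\Xi_{t,0}e^{\sqrt n})$. By Lemma \ref{products}, $\Xi_{t,0}\le Ce^{-2\lambda t}$ for all $t\ge x\sqrt n$, except with probability $Ce^{-cx\sqrt n}\le Ce^{-cx^2}$. The sum is then at most $Cx\sqrt n$.

Third, the remaining difference is
\[
\frac1{n\pi_w}\sum_{t=1}^n\big(\1_{\{w_t=w\}}-\PP(w_t=w\mid\cF_{t-1})\big)\widetilde F_t^v(\cdot),
\]
because $\PP(w_t=w\mid\cF_{t-1})=\1_{\{\Delta_{t-1}=s\}}\pi_w/\pi_s$. Splitting the dates modulo $m+1$ gives $m+1$ martingales. By Lemma \ref{smooth}, their increments are bounded in the Hilbert space $H^r(\Theta;\R^{d(m+1)})\otimes H$. Its norm dominates the supremum over $\theta$, so Pinelis's inequality completes the bound.

This argument uses the data-generating parameter only through its membership of $\Theta$ and the products of the matrices $\Phi_s$. Lemma \ref{products} bounds these products uniformly over $\Theta$ and over a neighbourhood of $P$. This gives the stated uniformity.

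\emph{Point 2.} The Jacobian of $\psi$ at $x$ is symmetric, with eigenvalues at least $(1+|x|^2)^{-3/2}$. With \eqref{tilde1}, this gives for $v\sim\bar v$
\[
\big(\psi(\tilde e_u^v(\theta)/S_u)-\psi(\tilde e_u^{\bar v}(\theta)/S_u)\big)'R_u^{v,\bar v}(\theta)/S_u\ge c\,\omega_u|R_u^{v,\bar v}(\theta)|^2 .
\]
By \eqref{L}, the left-hand side is the value at $\widetilde F_u^v(\theta)-\widetilde F_u^{\bar v}(\theta)$ of the linear form $x\otimes f\mapsto x'\cL^{v,\bar v}_\theta f$. This form has norm at most $C|\theta-\theta_0|$. Apply it to $\sum_s\pi_s(\widetilde M_{(s,v)}(\theta)-\widetilde M_{(s,\bar v)}(\theta))$, whose norm is at most $2\widetilde Q_n(\theta)$, and sum over $v\sim\bar v$. We obtain
\begin{equation}\label{key}
\frac1n\sum_{u=1}^n\omega_u\rho_u(\theta)^2\le C|\theta-\theta_0|\,\widetilde Q_n(\theta).
\end{equation}

It remains to bound the left-hand side from below. We may assume that $n$ is large. Choose a non-random set $\mathcal D$ of regular dates, with gaps larger than $\bar\ell$ and with $|\mathcal D|\ge4\eta n$, where $\eta=\kappa/(4\bar\ell+4)$. By Lemma \ref{products}, with probability at least $1-Ce^{-cn}$, at least $2\eta n$ dates $t\in\mathcal D$ exceed $\eta n$ and satisfy the bound in Point 1 of that lemma. At these dates, \eqref{size}, \eqref{regular} and (A3) show that \eqref{good} holds with a fixed $C_0$. For its second inequality, note that $\sigma_t\ge\kappa$ and $\Xi_{t,0}|Z_0|\le Ce^{\sqrt n-2\lambda\eta n}$.

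The event \eqref{good} belongs to $\cF_{t-1}$, and each value of $\Delta_{t:t+\bar\ell}$ has conditional probability at least $c$. On this event, Lemma \ref{core} gives for all $\theta$
\begin{equation}\label{drift}
\E\Big(\sum_{u=t}^{t+\ell+k}\omega_u\rho_u(\theta)^2\,\Big|\,\cF_{t-1}\Big)\ge c|\theta-\theta_0|^2 .
\end{equation}
By \eqref{L}, the sum in \eqref{drift} is the Hilbert--Schmidt product $\langle\mathcal A_\theta,\mathcal B_t\rangle$ of the operators
\[
\mathcal A_\theta=\sum_{v\sim\bar v}(\cL_\theta^{v,\bar v})^*\cL_\theta^{v,\bar v},\qquad\mathcal B_t=\sum_{u=t}^{t+\ell+k}\omega_uS_u^2\,W_u\otimes W_u .
\]
The first is non-random, with Hilbert--Schmidt norm at most $C|\theta-\theta_0|^2$. The second does not depend on $\theta$, and it is bounded because $\omega_uS_u^2\le1$. The operators $\mathcal B_t-\E(\mathcal B_t\mid\cF_{t-1})$, $t\in\mathcal D$, are martingale differences. By Pinelis's inequality, for any fixed $c_1>0$ their sum has norm at most $c_1n$ with probability at least $1-2e^{-cn}$. Taking $c_1$ small, we get $\sum_{u\le n}\omega_u\rho_u(\theta)^2\ge cn|\theta-\theta_0|^2$ for all $\theta$ simultaneously. Together with \eqref{key}, this proves Point 2.
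\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\Theta$ is bounded, we may assume that $x\le C\sqrt n$. By Proposition \ref{prelim}, with probability at least $1-Ce^{-cx^2}$,
\[
c|\hat\theta_n-\theta_0|\le\widetilde Q_n(\hat\theta_n)\le Q_n(\hat\theta_n)+\frac x{\sqrt n}\le Q_n(\theta_0)+\frac x{\sqrt n}\le\frac{2x}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{conf}]
Each $n_{s\bar s}-n_sP(s,\bar s)$ is a martingale with increments bounded by one. Hence $\PP(P\notin\mathcal P_n)\le\alpha/2$. At $(\theta_0,Z_0)$ the reconstructed noise is the true one. So with $\bar P=P$, the regenerated criterion has the law of $Q_n(\theta_0)$, and $\PP(p_n(\theta_0,Z_0,P)\le\alpha/2)\le\alpha/2$. This proves the coverage statement.

For large $n$, with probability at least $1-Ce^{-cn}$, we have $n_s\ge n\pi_s/2$ for all $s$. Then $\mathcal P_n$ lies in the neighbourhood of Point 1 of Proposition \ref{prelim}. Apply that point to the regenerated data, whose true parameter is $\theta$. For a constant $x_\alpha$, their criterion at $\theta$ exceeds $x_\alpha/\sqrt n$ with probability at most $\alpha/2$, whatever the reconstructed noise. Every $\theta\in\mathcal C_n$ therefore satisfies $Q_n(\theta)\le x_\alpha/\sqrt n$. As in the previous proof, with probability at least $1-Ce^{-cx^2}$ we get $c|\theta-\theta_0|\le(x_\alpha+x)/\sqrt n$ for all $\theta\in\mathcal C_n$.
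\end{proof}

\subsection{Proofs of Theorems \ref{clt} and \ref{cov}}

\begin{proof}[Proof of Theorem \ref{clt}]
The regime chain is mixing, so the joint process $(\eps_t,\Delta_t)$ is ergodic. Almost surely, (A3) holds and the noise belongs to a fixed class $\cE_n(\ell,\kappa)$ for all large $n$. We apply Theorem \ref{main} and Proposition \ref{prelim} conditionally on the noise and the initial values. They show that $\hat\theta_n-\theta_0$ and $Q_n(\theta_0)$ are $O_\PP(n^{-1/2})$. The Borel--Cantelli lemma gives $\hat\theta_n\to\theta_0$ a.s.

\emph{Step 1: linearization.} By Point 2 of Lemma \ref{products}, stationarity and the Borel--Cantelli lemma, $\Xi_{t,u}$ decays exponentially a.s.\ as $t\to\infty$ or as $u\to-\infty$. So the series defining $Z_t^\infty(\cdot)$ converges in $C^r$, we have $Z_t^\infty(\theta_0)=Z_t$, and $\|Z_t^\infty(\cdot)-Z_t(\cdot)\|_{C^r}$ decays exponentially. Lemma \ref{smooth} gives
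\begin{equation}\label{summable}
\sum_{t\ge1}\sup_\theta\big(\|F_t(\theta)-F_t^\infty(\theta)\|+\|\nabla F_t(\theta)-\nabla F_t^\infty(\theta)\|\big)<\infty\quad\text{a.s.}
\end{equation}
By the ergodic theorem, $M(\theta)\to\mu(\theta)$ and $\nabla M(\theta)\to\nabla\mu(\theta)$ a.s.\ for each $\theta$. Proposition \ref{prelim} now gives $\Pi\mu(\theta_0)=0$ and $\|\Pi\mu(\theta)\|\ge c|\theta-\theta_0|$. Hence $D$ is injective and $J$ is positive definite.

For large $n$, the first-order condition $(\Pi\nabla M(\hat\theta_n))^*\Pi M(\hat\theta_n)=0$ holds. The second derivatives of $M$ are bounded by Lemma \ref{smooth}. A Taylor expansion yields
\[
\sqrt n(\hat\theta_n-\theta_0)=-J^{-1}\sqrt n\,D^*\big(M(\theta_0)-\mu(\theta_0)\big)+o_\PP(1).
\]
When $N_w>0$,
\[
M_w(\theta_0)-\mu_w(\theta_0)=\frac{n\pi_w}{N_w}\cdot\frac1{n\pi_w}\sum_{t=1}^n\1_{\{w_t=w\}}\big(F_t(\theta_0)-\mu_w(\theta_0)\big).
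\]
The first factor is $1+O_\PP(n^{-1/2})$. The second tends to zero, possibly very slowly. Dropping the first factor therefore costs $o_\PP(n^{-1/2})$. With \eqref{summable} we get
\[
\sqrt n(\hat\theta_n-\theta_0)=-J^{-1}\frac1{\sqrt n}\sum_{t=1}^n\Upsilon_t+o_\PP(1).
\]

\emph{Step 2: the central limit theorem.} Let $\E_t$ denote conditional expectation given the whole noise sequence and $(\Delta_u)_{u\le t}$. The variable $F_t^\infty(\theta_0)=\psi(\eps_{t:t+m}/S_t^\infty)\otimes W_t^\infty$ depends only on the noise and the regimes before $t$. By the Markov property, $\mu_{(s,v)}(\theta_0)$ depends only on $s$; call it $\mu_s$. Also $\sum_vD_{(s,v)}=0$, because $D=\Pi D$. On $\{\Delta_{t-1}=s\}$ we thus have
\[
\E_{t-1}\Upsilon_t=\pi_s^{-1}\sum_vD_{(s,v)}^*\big(F_t^\infty(\theta_0)-\mu_s\big)=0 .
\]
Moreover $\Upsilon_t$ is bounded and $\E_{t+m}\Upsilon_t=\Upsilon_t$. So its autocovariances vanish beyond lag $m$, and
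\[
\sum_{t=1}^n\Upsilon_t=\sum_{u=1}^n\zeta_u+O(1),\qquad\zeta_u=\sum_{j=0}^m(\E_u-\E_{u-1})\Upsilon_{u-j}.
\]
The $\zeta_u$ are bounded, stationary and ergodic martingale differences. Comparing variances gives $\E\zeta_0\zeta_0'=I$. The martingale central limit theorem (Billingsley, 1961) gives the limit law.

\emph{Step 3: non-degeneracy.} Assume the density condition, and let $a'Ia=0$. Then $a'\zeta_u=0$ a.s. Define $g_t\in\R^{d(m+1)}$ by $x'g_t=\pi_{w_t}^{-1}\langle D_{w_t}a,x\otimes W_t^\infty\rangle$ for all $x$, and put $g_{t,j}=(\E_{t+j}-\E_{t+j-1})g_t$. These vectors and $S_t^\infty$ depend only on the regimes and on the noise before $t$. Up to a function of the regimes alone,
\[
a'\zeta_u=\sum_{j=0}^m\psi(\eps_{u-j:u-j+m}/S_{u-j}^\infty)'g_{u-j,j}.
\]
We show by induction on $j$ that $g_{t,j}=0$ a.s. Suppose that this holds for smaller indices, and put $u=t+j$. Then only the term of index $j$ involves $\eps_{t+m}$. Split $g_{t,j}$ into its first $m$ blocks $g^{(1)}$ and its last block $g^{(2)}$. Given the regimes and the noise before $t+m$, the function
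\[
x\longmapsto\frac{\eps_{t:t+m-1}'g^{(1)}+x'g^{(2)}}{\big((S_t^\infty)^2+|\eps_{t:t+m-1}|^2+|x|^2\big)^{1/2}}
\]
is constant on a set of positive Lebesgue measure. It is analytic, so it is constant. Letting $x$ tend to infinity in opposite directions shows that $g^{(2)}=0$ and that the constant is zero. Then $\eps_{t:t+m-1}'g^{(1)}=0$, and the density condition forces $g^{(1)}=0$.

Since $\E_{t-1}g_t=0$, we conclude that $g_t=\sum_jg_{t,j}=0$. Let $\partial_a$ denote the derivative at $\theta_0$ in the direction $a$. Then
\[
\|Da\|^2=\sum_w\langle D_wa,\partial_a\mu_w\rangle=\E\big[g_t'\,\partial_a\psi(e^\infty_{t:t+m}/S_t^\infty)\big]=0 .
\]
Hence $a=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cov}]
Strong consistency, Lemma \ref{smooth} and Step 1 above give $\hat D\to D$ and $M(\hat\theta_n)\to\mu(\theta_0)$ a.s. Therefore $\hat J\to J$ and, uniformly in $t\le n$,
\[
|\hat\Upsilon_t-\Upsilon_t|\le o(1)+C\|F_t(\theta_0)-F_t^\infty(\theta_0)\| .
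\]
The $\Upsilon_t$ are bounded, so \eqref{summable} and the ergodic theorem give $\hat I\to I$.
\end{proof}

\subsection{Proof of Theorem \ref{general}}

\emph{Step 1: the limit criterion.} Expand $Z_t^\infty(\theta)$ in the past noise. The coefficient of $\eps_{t-j}$ and its first derivatives are sums of polynomially many terms. Up to bounded factors, each term consists of at most two products of matrices $\Phi_s$ and one product of matrices $\Psi_s$, of total length $j-O(1)$. By (B2), H\"older's inequality and independence, the $C^1$ norms of $Z_t^\infty$ and $e_t^\infty$ are in $L^2$. The same argument with a small exponent shows that $S_t^\infty<\infty$ a.s.

Moreover $Z_t^\infty(\theta)-Z_t(\theta)=\Phi_{\Delta_t}(\theta)\cdots\Phi_{\Delta_1}(\theta)Z_0^\infty(\theta)$ decays exponentially in $C^1$, almost surely. Replacing $h_t$ and $f_t$ by their stationary versions therefore changes $g_n$ by $O(1/n)$ in $C^1$. We make this replacement. The joint process is ergodic because the regimes are mixing. By the ergodic theorem in Banach spaces, $g_n$ converges a.s.\ in $C^1$ to
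\[
g(\theta)=\E\big[(h_0-\E h_0)\otimes f_0(\theta)\big].
\]
Independence gives $g(\theta_0)=0$.

\emph{Step 2: identification.} Suppose that $g(\theta)=0$. Then $e_0^\infty(\theta)e_{-i}^\infty(\theta)'$ is uncorrelated with every function of finitely many regimes up to date 0. Hence all conditional second moments of $(e_t^\infty(\theta))$ given the regime path are a.s.\ constant. By (B1), setting one regime to a prescribed value gives a law that is absolutely continuous with respect to the original one. So every set of paths of full measure contains a set of full measure that is stable under finite modifications. We work with paths in such a set.

Fix a path and a date $u$. Let $\mathcal H_u$ be the closed span of the coordinates of $e_i^\infty(\theta)$, $i<u$, in $L^2$ of the law of the noise. We have
\[
Z_i^\infty(\theta)=\Psi_{\Delta_i}(\theta)Z_{i-1}^\infty(\theta)+Ge_i^\infty(\theta).
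\]
The conditional $L^2$ norms of the states are stationary and integrable, so they grow subexponentially. Since $\gamma_\Psi(\theta)<0$, iteration shows that the coordinates of $Z_i^\infty(\theta)$, and hence of $X_i$, belong to $\mathcal H_u$ for $i<u$. The second recursion in \eqref{state} gives the same for $Z_{u-1}$. Therefore the coordinates of $R_u^{v,\bar v}(\theta)$ belong to $\mathcal H_u$.

Now replace $\Delta_{u:u+m}$ by $v$ or by $\bar v$. The two residual processes agree before $u$ and have the same second moments. So $R_u^{v,\bar v}(\theta)$ is also orthogonal to $\mathcal H_u$, and it vanishes. Almost surely, then, $\rho_u(\theta)=0$ for all $u$ and all finite modifications of the path. By (A4), the event \eqref{good} has positive probability for some $\ell$ and $C_0$; its second inequality is trivial here. Lemma \ref{core} gives $\theta=\theta_0$. Strong consistency follows from uniform convergence.

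Next suppose that $\partial_ag=0$ at $\theta_0$. Then the conditional expectations of $(\partial_ae_t^\infty)\eps_i'+\eps_t(\partial_ae_i^\infty)'$ given the path are a.s.\ constant. Comparing the same two modifications for $i<u\le t$ shows that $\partial_aR_u^{v,\bar v}$ is orthogonal to all $\eps_i$, $i<u$. It lies in their closed span, so it vanishes. Thus $\rho_u(\theta_0+\tau a)=o(\tau)$ for all $u$ and all finite modifications. Lemma \ref{core} involves only finitely many dates and modifications, so it forces $a=0$. Hence $\nabla g(\theta_0)$ is injective.

\emph{Step 3: the central limit theorem.} Put $h_t^\circ=h_t-\E h_0$ and $f_t^\circ=f_t(\theta_0)-\E f_0(\theta_0)$. The first is a bounded function of the regimes. The second is a square integrable function of the noise. With the convention $\alpha_\Delta(i)=1$ for $i\le0$,
\[
\beta_t:=\E\big\|\E(h_t^\circ\mid\Delta_u,\ u\le0)\big\|\le C\sum_{j\ge0}2^{-j}\alpha_\Delta(t-j),
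\]
and this is summable over $t\ge0$. We have $|\E\langle h_0^\circ,h_t^\circ\rangle|\le C\beta_t$. By independence, $n^{-1/2}\sum_th_t^\circ$ and $n^{-1/2}\sum_th_t^\circ\otimes f_t^\circ$ are then bounded in $L^2$. Since $n^{-1}\sum_tf_t^\circ\to0$,
\[
\sqrt n\,g_n(\theta_0)=\frac1{\sqrt n}\sum_{t=1}^nh_t^\circ\otimes f_t^\circ+o_\PP(1)=O_\PP(1).
\]
The first-order condition and the convergence in $C^1$ give
\[
\sqrt n(\check\theta_n-\theta_0)=-\big(\nabla g(\theta_0)^*\nabla g(\theta_0)\big)^{-1}\nabla g(\theta_0)^*\sqrt n\,g_n(\theta_0)+o_\PP(1).
\]
Let $\xi_t$ be a fixed continuous linear form of $h_t^\circ\otimes f_t^\circ$. Let $\E_0$ denote conditional expectation given the noise and $(\Delta_u)_{u\le0}$. Independence gives $\E|\xi_0\,\E_0\xi_t|\le C\beta_t\E\|f_0^\circ\|^2$. A centred, square integrable, adapted, stationary and ergodic sequence with $\sum_t\E|\xi_0\,\E_0\xi_t|<\infty$ satisfies the central limit theorem (Dedecker and Rio, 2000, Theorem 1). The Cram\'er--Wold device completes the proof.\qed

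\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abed-Meraim, K., Loubaton, P. and Moulines, E. (1997). A subspace algorithm for certain blind identification problems. \emph{IEEE Trans. Inform. Theory} 43, 499--511.
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.
\item Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: exact randomization tests and trading. \emph{J. Amer. Statist. Assoc.} 114, 1665--1682.
\item Boubacar Ma\"inassara, Y., Bra, A. and Rabehasaina, L. (2026). Asymptotic properties for weak Markov-switching AR($p$) models. arXiv:2611.18362.
\item Boubacar Ma\"inassara, Y. and Rabehasaina, L. (2020). Estimation of weak ARMA models with regime changes. \emph{Stat. Inference Stoch. Process.} 23, 1--52. arXiv:1801.07902.
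\item Campi, M. C. and Weyer, E. (2010). Non-asymptotic confidence sets for the parameters of linear transfer functions. \emph{IEEE Trans. Automat. Control} 55, 2708--2720.
\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
\item Dedecker, J. and Rio, E. (2000). On the functional central limit theorem for stationary processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 1--34.
\item Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \emph{J. Econometrics} 133, 443--477.
\item Francq, C. and Gautier, A. (2004a). Estimation of time-varying ARMA models with Markovian changes in regime. \emph{Statist. Probab. Lett.} 70, 243--251.
\item Francq, C. and Gautier, A. (2004b). Large sample properties of parameter least squares estimates for time-varying ARMA models. \emph{J. Time Ser. Anal.} 25, 765--783.
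\item Francq, C. and Zako\"ian, J.-M. (1998). Estimating linear representations of nonlinear processes. \emph{J. Statist. Plann. Inference} 68, 145--165.
\item Gerencs\'er, L., Michaletzky, G. and Orlovits, Z. (2008). Stability of block-triangular stationary random matrices. \emph{Systems Control Lett.} 57, 620--625.
\item Glynn, P. W. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.} 56, 143--146.
\item Granichin, O. (2004). Linear regression and filtering under nonstandard assumptions (arbitrary noise). \emph{IEEE Trans. Automat. Control} 49, no.~10.
\item Kim, J. and Lavaei, J. (2026). System identification under noise and attack regimes: agnostic and composite robustness. arXiv:2602.07288.
\item Liviatan, N. (1963). Consistent estimation of distributed lags. \emph{Internat. Econom. Rev.} 4, 44--52.
\item Magnusson, L. M. and Mavroeidis, S. (2014). Identification using stability restrictions. \emph{Econometrica} 82, 1799--1851.
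\item Moulines, E., Duhamel, P., Cardoso, J.-F. and Mayrargue, S. (1995). Subspace methods for the blind identification of multichannel FIR filters. \emph{IEEE Trans. Signal Process.} 43, 516--525.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item R\'acz, D., Petreczky, M. and Dar\'oczy, B. (2025). A finite-sample bound for identifying partially observed linear switched systems from a single trajectory. arXiv:2503.13766.
\item Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Comm. Statist. Theory Methods} 23, 2379--2412.
\item Shi, S., Mazhar, O. and De Schutter, B. (2022). Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching. arXiv:2203.09862.
\item Simchowitz, M., Boczar, R. and Recht, B. (2019). Learning linear dynamical systems with semi-parametric least squares. \emph{Proc. Conference on Learning Theory}.
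\item S\"oderstr\"om, T., Ljung, L. and Gustavsson, I. (1976). Identifiability conditions for linear multivariable systems operating under feedback. \emph{IEEE Trans. Automat. Control} 21, 837--840.
\item Willems, J. C., Rapisarda, P., Markovsky, I. and De Moor, B. (2005). A note on persistency of excitation. \emph{Systems Control Lett.} 54, 325--329.
\end{list}

\end{document}
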